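# An $O(\log n)$ Parallel Time Population Protocol for Majority with $(2+\varepsilon)\log_2 n$ States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population protocol runs on $n$ anonymous nodes that meet in uniformly random pairs and update their states by a fixed rule. Its costs are the number of states and the parallel time until the outputs can no longer change. In the *majority* problem, all nodes must output the more frequent of two input values. Ben-Nun et al. solved it in $O(\log^{3/2}n)$ parallel time, and Doty et al. in the optimal $O(\log n)$ parallel time, both with $O(\log n)$ states.

We study the leading constant in the number of states. For every fixed $\varepsilon>0$ and all large $n$, we give a protocol with at most $(2+\varepsilon)\log_2 n$ states that stabilizes in $O(\log n)$ parallel time, with high probability and in expectation. The protocol is deterministic, symmetric and leaderless. Its rules depend on $\log n$, but it is correct on every population size. We also prove a matching lower bound for output-dominant protocols that are correct on every population size: with $(2-\varepsilon)\log_2 n$ states, they need $\Omega(\log^2 n)$ parallel time.

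## 1 Introduction

In a population protocol [4], each of $n$ nodes holds a state from a finite set $S$. In each *step*, a uniformly random pair of nodes interacts, and a transition function maps their two states to two new states. The protocol is *symmetric* if this function does not distinguish an initiator from a responder. A *configuration* records the number of nodes in each state.

Every state has an output. A configuration is *stable* with output $\sigma$ if all nodes output $\sigma$ in every configuration reachable from it, including itself. Parallel time is the number of steps divided by $n$. Following Ben-Nun et al. [6], an $\langle f,g\rangle$ protocol stabilizes in parallel time $f$ and has $g$ states. We write $\log$ for $\log_2$.

**Majority.** Each node starts in one of two input states, $+1$ or $-1$. The sum $d$ of the inputs is the *gap*, and is assumed to be nonzero. A protocol is correct on an input if every reachable configuration can reach a stable configuration with output $\operatorname{sign}(d)$.

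As usual, the rules may be designed for a particular $n$. The protocol is *correct on all sizes* if it is correct on every input with any number of nodes. For such a protocol, a wrong estimate of the population size costs only time.

A stable configuration $y$ is *dominant* if no configuration made only of states that occur in $y$ can reach a stable configuration with the opposite output. A protocol is *output dominant* [2] if all of its stable configurations are dominant.

**Previous work.** Draief and Vojnović [13] and Mertzios et al. [17] gave $\langle O(n\log n),4\rangle$ protocols. Angluin et al. [5] introduced the method of alternately cancelling opposite votes and splitting the survivors. Polylogarithmic stabilization time was first achieved by Alistarh et al. [3], who also showed that $\Omega(\log n)$ time is necessary. The number of states was then reduced to $O(\log^2 n)$ [1, 9] and to $O(\log n)$ [2].

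With $O(\log n)$ states, the time fell from $O(\log^2 n)$ [2] to $O(\log^{5/3}n)$ [7], and then to $O(\log^{3/2}n)$ in the symmetric protocol of Ben-Nun, Kopelowitz, Kraus and Porat [6]. The best known bound is $\langle O(\log n),O(\log n)\rangle$, due to Doty, Eftekhari, Gąsieniec, Severson, Stachowiak and Uznański [11]. Their constant is not optimized. In the version with deterministic transitions, their analysis uses a clock that alone has $45\lceil\log n\rceil$ values.

Alistarh, Aspnes and Gelashvili [2] proved that an output-dominant protocol with $s$ states needs $\Omega(n/(9^s s^7))$ time, provided that it is *monotone*, meaning that it also meets its time bound on smaller populations. For polylogarithmic time this requires about $0.31\log n$ states. Far fewer states suffice if one measures convergence instead of stabilization [8, 16]. We consider only stabilization.

**Our results and techniques.** Fix $\varepsilon>0$ and let $n$ be large.

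- There is a deterministic, symmetric, leaderless protocol with at most $(2+\varepsilon)\log n$ states that is correct on all sizes. On $n$ nodes it reaches a stable and dominant configuration in $O(\log n)$ parallel time, with high probability and in expectation (Theorem 11).
- Suppose that a protocol is correct on all sizes, and that on $n$ nodes with gap 1 or 2 it reaches a stable and dominant configuration within parallel time $T$ with probability at least $1/2$. Then it has at least $(2-\varepsilon)\log n-O(T/\log n)$ states (Theorem 16).

Thus, under these two requirements, the leading constant is exactly 2 for time $O(\log n)$, and it remains 2 for all larger times that are $o(\log^2 n)$. The hidden constants depend on $\varepsilon$, and the one in our running time is large. Our lower bound assumes correctness on all sizes where [2] assumes monotonicity. We do not determine the constant without our assumptions, or for slower protocols.

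The protocol moves *tokens* of value $\pm2^{-\ell}$. Their signs and levels already use $2\log n$ states, so a token cannot carry a flag, a clock value or a backup copy of its input. All control must be exercised by other nodes, using $\varepsilon\log n$ states in total. We reuse one short timer for many blocks of levels, and we make short counters last long by advancing them only on rare meetings. Once the tokens crowd the population, we move them to a short, shared range of levels, where there is room for extra fields. A permanent record of this move exposes any inconsistent use of the shared range.

Several ingredients come from earlier work. Separate roles and load-balancing clocks appear in [2], epochs that end with a catch-up appear in [6, 7], and a slow fallback appears in [2, 9]. Our role assignment is a variant of the junta process of [15], and runs of consecutive meetings serve as rare events in [8]. From [11] we take the *hours* with which empty nodes permit splits, and the idea of removing the last minority tokens by further splits and by matching them with heavier majority tokens.

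For the lower bound, we use linear programming duality to assign nearly conserved weights to the states of an arbitrary protocol. We then show that every scale of weights that lacks a positive state, or lacks a negative state, costs $\Omega(\log n)$ time.

### 1.1 Preliminaries

Here w.h.p. means with probability $1-O(n^{-2})$. The *drift* of a process $X$ at step $t$ is the expectation of $X_{t+1}-X_t$ given the history. We use three standard facts.

**(F1) Concentration.** Suppose that $X$ changes by at most $n^{0.01}$ per step. By Azuma's inequality, except with probability $\exp(-n^{\Omega(1)})$, its change over every interval within the first $n\log^2 n$ steps is within $n^{0.6}$ of the sum of its drifts. In particular, if the drift is nonpositive whenever $X\ge x$, then $X$ cannot climb from below $x$ to above $x+2n^{0.6}$. We use (F1) for polylogarithmically many processes and assume that it holds for all of them.

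**(F2) Extinction.** Suppose that $X\in\{0\}\cup[1,n^2]$ has drift at most $-cX/n$. By Markov's inequality, w.h.p. $X=0$ after $(5/c)\,n\ln n$ steps. This applies, for example, to the size of a set that gains no members and whose members each have $cn$ possible partners that remove them from it.

**(F3) Broadcast.** A broadcast within a fixed set of at least $cn$ nodes ends w.h.p. in $O((n\log n)/c)$ steps. This is the epidemic bound of [5, Lemma 2], applied to the interactions inside the set.

Each estimate is applied up to the first step at which one of its hypotheses fails, so we never condition on future events.

## 2 An $\langle O(\log n),(2+\varepsilon)\log n\rangle$ Protocol

The protocol has integer constants $K,Q,r$, and parameters $m,R_1,R_2$ that are small multiples of $\log n$. They are fixed in Section 3. Let $E=\lceil(\log n)/m\rceil$.

An execution is divided into *rounds*. Round 0 cancels opposite inputs, and round 1 turns the remaining inputs into tokens. For $0\le e<E$, *epoch* $e$ consists of three rounds:

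- Round $3e+2$ moves the tokens from level $em$ towards level $(e+1)m$.
- Round $3e+3$ may issue a *verdict* $(e,\sigma)$, which proposes the output $\sigma$.
- Round $3e+4$ lets the verdict spread.

If there is a verdict, the next three rounds certify it instead of starting a new epoch.

**States.** A *token* has a sign and a level in $\{0,\dots,Em\}$. It holds nothing else, and it outputs its sign.

Every other node has an output bit, a *store* and a *role*. A store is either empty or holds a sign marked *raw*, *due* or *spent*. Raw and due stores are called *unspent*. The roles are as follows.

| Role | Fields |
|---|---|
| novice | rank in $\{0,\dots,r-1\}$ |
| worker | parity in $\{0,1\}$; hour in $\{0,\dots,m\}$ |
| timer | parity; value in $\{0,\dots,K(m+2)\}$ |
| scout | sign; run in $\{0,\dots,R_1\}$ |
| clock | round in $\{0,\dots,3E+4\}$; count in $\{0,\dots,R_2-1\}$; a verdict or none |
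| pro | level in $\{0,\dots,m\}$ |
| con | level in $\{0,\dots,m\}$; counter in $\{0,\dots,Q-1\}$ |
| beacon, spare, retired, failed | none |

A worker with an empty store is *free*. Initially, every node is a novice of rank 0 that outputs its input and holds it in a raw store.

**The state transition function.** All conditions refer to the states before the interaction. Failing overrides all other effects, and a change of role, or into a token, overrides changes to the old role's fields. New fields start at 0 or none unless specified. A change of role preserves the store and the output. A node that stops being a token keeps its output and gets an empty store.

1. *Roles.* Two novices of equal rank both increase their ranks, and become beacons if the rank reaches $r$. A novice that meets any other node becomes a worker, timer, scout or clock, according to whether its rank is $0$, $1$, $2$ or larger.

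2. *Stores.* Two unspent stores of opposite signs are both emptied. Otherwise, a non-token that meets the owner of an unspent store copies that sign to its output. A raw store becomes due when its owner meets a clock in round 1. When the owner of a due store meets a free worker, the store becomes spent and the worker becomes a token of that sign and level 0.

3. *Rounds.* A clock that is not in the last round increases its count when it meets a beacon. If the count reaches $R_2$, it enters the next round with count 0. A clock that meets a clock in a later round adopts that round with count 0. A clock that is in the last round and has no verdict fails.

4. *Timers.* A clock in round $3e+2$ that has no verdict adds 1 to the value of a timer of parity $e\bmod 2$, unless the value is maximal. A clock in round $3e+3$ resets a timer to parity $(e+1)\bmod 2$ and value 0. Two timers of equal parity average their values, the larger rounding up and the smaller rounding down. A worker that meets a timer of value $v$ copies its parity and sets its hour to $\min(m,\lfloor v/K\rfloor)$.

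5. *Tokens.* Two tokens of equal level and opposite signs *cancel*, and both become workers. Suppose that a token of level $\ell<Em$ meets a free worker of parity $\pi$ and hour $h$, and that $(\ell-\pi m)\bmod 2m<h$. Then the token *splits*: both nodes become tokens of its sign and level $\ell+1$.

6. *Verdicts.* A scout records the sign and length of its current run of consecutive partners that are tokens of one sign. When the run reaches $R_1$, the scout is *alarmed* and these fields freeze. A clock in round $3e+3$, $e<E$, that has no verdict and meets an alarmed scout of sign $\sigma$ takes the verdict $(e,\sigma)$. A clock without a verdict copies the verdict of a clock that it meets. Two clocks with different verdicts fail.

7. *Certification.* A clock with verdict $(e,\sigma)$ acts as follows.
   - In round $3e+5$, it converts a token of level $em+i$, $0\le i\le m$, into a pro of level $i$ if the token has sign $\sigma$, and into a con of level $i$ otherwise. A token of any other level fails.
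   - In round $3e+6$, it turns a timer into a spare.
   - In later rounds, it *audits* its partner. If the partner is a token or a con, or if either node has an unspent store, both fail. Otherwise both output $\sigma$, and the partner retires unless it is a clock, beacon or novice.

   A pro of level $i$ and a con of level at least $i$ both retire. A con of level $i<m$ that meets a spare increases its counter. If the counter reaches $Q$, both nodes become cons of level $i+1$ with counter 0.

8. *Failure.* A failed node makes its partner fail and takes no part in Rules 1–7. On failing, a node copies the sign in its store, if any, to its output. Two failed nodes whose stores have opposite signs empty them. A failed node with an empty store copies to its output the stored sign of a failed partner, if there is one.

These rules are deterministic and symmetric. Rule 8 is the four-state protocol of [13, 17], run on the stores.

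**Correctness.** Define two kinds of sets of states.

- $U_\sigma$ consists of the states with output $\sigma$ that are not cons and have no store, token, verdict or nonempty run of sign $-\sigma$.
- $W_{e,\sigma}$ consists of the states with output $\sigma$ and no unspent store that are beacons, retired nodes, or clocks with verdict $(e,\sigma)$ in round at least $3e+7$.

A configuration is *final* if all of its states lie in a single one of these sets.

**Lemma 1.** *A final configuration is stable and dominant.*

*Proof.* It suffices to show that each set is closed under transitions. Every sign written by a rule is copied from a store, token, run or verdict. A con arises only from a con, or from a token that disagrees with a verdict. Hence $U_\sigma$ is closed. Within $W_{e,\sigma}$, only rounds and counts change, and rounds never decrease. ∎

A *pass* is an interval of steps in which every pair of nodes interacts.

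**Lemma 2.** *On any population size, from any reachable configuration, $r+(3E+4)R_2+O(1)$ passes lead to a final configuration with output $\operatorname{sign}(d)$.*

*Proof.* The signs in all stores, spent or not, always sum to $d$. If some node fails, then one pass makes all nodes fail, a second empties all minority stores, and a third corrects all outputs. The result lies in $U_{\operatorname{sign}(d)}$. So assume that no node fails.

After $r$ passes there are no novices. Clocks and beacons keep their roles. If one of these two roles is absent, then no clock ever leaves round 0 and no token is ever created. Two more passes of Rule 2 then lead into $U_{\operatorname{sign}(d)}$.

Otherwise, each pass advances the largest pair (round, count) until the last round is reached. After $(3E+4)R_2+O(1)$ passes, all clocks are in the last round and have met each other there. Since none fails, they share a verdict $(e,\sigma)$. Verdicts are never erased, so no other verdict was ever issued. The next pass audits every node and leaves only clocks, beacons and retired nodes, with no unspent store. One more pass leads into $W_{e,\sigma}$.

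It remains to identify $\sigma$. Give an unspent store the value of its sign, and a token of level $\ell$ its sign times $2^{-\ell}$. Give a pro of level $i$ the value $\sigma2^{-em-i}$, and a con of level $i$ the opposite value. Let $\Sigma$ be the total value. It changes only when a pro retires, either alone or with a con of no larger magnitude. Thus $\sigma\Sigma$ never increases. It starts at $\sigma d$ and ends at 0, so $\sigma=\operatorname{sign}(d)$. ∎

In particular, the protocol is correct on all sizes.

## 3 Analysis of the Running Time

From now on the population has size $n$, and by symmetry $d>0$.

Let $c_0$ be the absolute constant of Lemma 3, and put
$$\delta=c_0/8,\qquad k=\lceil\log(8/\delta)\rceil,\qquad Q=\lceil16/\delta\rceil .$$
A *period* is $\lceil bn\ln n\rceil$ steps. We take the absolute constant $b$ large enough that, w.h.p., every node interacts at least $\log n$ times in a period, and every use of (F2) or (F3) with an absolute rate ends within a period. The letter $C$ denotes absolute constants.

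The other parameters are chosen in the following order.

1. $R_1=\lceil\eta_1\log n\rceil$, with $\eta_1$ small in terms of $\varepsilon$ and with $(\delta/4)^{R_1}\ge n^{-0.1}$.
2. A constant $\theta\in(0,\delta]$ with $\theta^{R_1}\le n^{-5}$, and a sufficiently small absolute multiple $\beta$ of $\theta$.
3. A multiple $K$ of 8 that is large in terms of $\beta$.
4. $m=\lceil\eta_2\log n\rceil$, with $\eta_2$ small in terms of $\varepsilon$ and $K$. In particular, $4^{m+1}\le n^{0.01}$. Note that $E\le1/\eta_2+1$.
5. $R_2=\lceil\eta_3\log n\rceil$, with $\eta_3$ small in terms of $\varepsilon$ and $\eta_2$.
6. A constant $B$ that is large in terms of $\theta$, and a constant $r\ge4$ that is large in terms of $B$ and $\eta_3$.

The lemmas describe the execution up to the first failure. The proof of Theorem 11 shows that w.h.p. no node fails before a final configuration is reached.

### 3.1 Roles, Rounds and Alarms

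**Lemma 3.** *There is an absolute constant $c_0>0$ such that, w.h.p., no novice remains after one period, and each of the roles worker, timer, scout and clock is given to at least $c_0n$ nodes. The number of beacons is $\Omega(n)$, with a constant depending on $r$, and is at most $0.8^rn$.*

*Proof.* A novice gets its role within $r$ interactions. Let $z_in$ nodes ever reach rank $i$, and let $A_i$ be the current number of novices of rank $i$. The number of nodes that have left rank $i$ has drift $2A_i/n$. The number promoted from rank $i$ has at most $A_i/n$ times this drift.

This factor is at most $1/2$ while the last half of the nodes leave rank 0, so $z_1\le3/4+o(1)$. For $i\ge1$ the factor is at most $z_1$, so $z_{i+1}\le0.76z_i+o(1)$.

Conversely, suppose that $A_i\ge\gamma n$ at some step, for a constant $\gamma>0$. Then $A_i\ge\gamma n/2$ for the next $\gamma n/4$ steps. During these steps the number of nodes of rank $i+1$ has drift at least $\gamma^2/4$ whenever it is below $\gamma^3n/100$, so it reaches that value. By induction, each $z_i$ is bounded below by a positive constant that depends only on $i$. The claims follow, since $z_i-z_{i+1}\ge z_i/5$ for $0\le i\le3$. ∎

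Let $t_i$ be the first step at which a clock is in round $i$, with $t_0=0$.

**Lemma 4.** *W.h.p., for every round $i$ but the last, $t_{i+1}-t_i$ is at least $B$ periods and is $O(n\log n)$. Every clock has reached round $i$ one period after $t_i$.*

*Proof.* The first clock to enter round $i+1$ meets $R_2$ beacons after $t_i$. A given node does so within $B$ periods with probability at most
$$\left(\frac{C\cdot0.8^rB\ln n}{R_2}\right)^{R_2}\le n^{-5},$$
by the choice of $r$. Since there are $\Omega(n)$ beacons, a Chernoff bound shows that a given clock does so within $O(n\log n)$ steps, w.h.p. The last claim is (F3). ∎

**Lemma 5.** *W.h.p., the following hold within the first $n\log^2n$ steps.*

*(a) No scout becomes alarmed with sign $\sigma$ before the number of tokens of sign $\sigma$ has exceeded $\theta n$.*

*(b) If there are at least $\delta n/4$ positive tokens throughout a given period after round 0 and before any audit, then some scout is alarmed at its end.*

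*Proof.* (a) Fix a scout and a step. While there are at most $\theta n$ tokens of sign $\sigma$, the scout's next $R_1$ partners are all such tokens with probability at most $2\theta^{R_1}\le2n^{-5}$. Take a union bound.

(b) Let $A_i$ count the scouts whose first $i$ partners in the period are positive tokens. The drift of $A_{i+1}$ is at least $\delta/4$ times the drift of the number of those scouts that have had their next interaction. Every scout interacts at least $R_1$ times, so at the end of the period $A_{i+1}\ge(\delta/4)A_i-2n^{0.6}$. Hence $A_{R_1}\ge c_0n^{0.9}-4n^{0.6}>0$. ∎

### 3.2 One Epoch

Epoch $e$ is *regular* if $D:=2^{em}d\le\delta n$ and the following hold at step $t_{3e+2}$:

- No clock has a verdict, every timer has parity $e\bmod2$ and value 0, and every worker has hour 0.
- No store is unspent, and at most $2\delta n$ stores are nonempty.
- Every token has level $em$, and at most $3\beta n$ tokens are negative.

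At this step the positive tokens outnumber the negative ones by exactly $D$.

Fix a regular epoch, and measure token levels relative to $em$. Timers of the other parity have value 0 until $t_{3e+5}$. Hence, until then, all levels lie in $\{0,\dots,m\}$, and a free worker of hour $h$ splits exactly the tokens of level below $h$.

Let $\bar v$ be the mean value of the timers. It does not decrease before $t_{3e+3}$. Let $\tau(x)$ be the first step of the epoch at which $\bar v\ge x$, and put $\tau_j=\tau(K(j+\frac12))$.

**Lemma 6.** *W.h.p., the following hold between $t_{3e+2}$ and $t_{3e+3}$.*

*(a) The timer values $v_u$ satisfy $\sum_u(v_u-\bar v)^2\le Cn$.*

*(b) $\bar v$ reaches $K(m+1)$ within two periods, and until then $\tau(x+1)-\tau(x)\ge n/3$.*

*(c) For $0\le j\le m$, at most $\beta n$ tokens of level above $j$ are created by step $\tau_j$.*

*Proof.* Let $n_T$ be the number of timers, and let $Y$ be the number of clocks in round $3e+2$.

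(a) Write $\Gamma=\sum_u(v_u-\bar v)^2$. Averaging $v_u$ and $v_{u'}$ lowers $\Gamma$ by at least $((v_u-v_{u'})^2-1)/2$. The squared differences of all unordered pairs sum to $n_T\Gamma$, so averaging contributes at most $1/2-c_0\Gamma/n$ to the drift.

Increasing $v_u$ by 1 raises $\Gamma$ by at most $2(v_u-\bar v)+1$. All timers below the maximal value are equally likely to be increased, and their deviations from $\bar v$ have a nonpositive sum. Increases therefore contribute at most 1 to the drift. The total drift is at most $2-c_0\Gamma/n$, and (F1) gives $\Gamma\le3n/c_0$.

(b) The sum $A=n_T\bar v$ has drift $2Yn_T'/(n(n-1))$, where $n_T'$ counts the timers below the maximal value. This is at most $2n_T/n$, which gives the second claim.

Let $t^*$ be the first step at which half of the clocks are in the round. It comes within one period. By (a), $n_T'\ge n_T/2$ while $\bar v\le K(m+1)$. Thus, after $t^*$, the mean spends at most $Cn$ steps in each unit interval up to $K(m+1)$. The total $CK(m+1)n$ is less than a period, by the choice of $\eta_2$.

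(c) A split that creates tokens of level above $j$ uses up a worker whose hour came from a timer of value at least $K(j+1)$. It therefore suffices to bound by $Cn/K$ the number of meetings between workers and such timers up to $\tau_j$.

Before $t^*$, the drift of $Y$ is at least $c_0Y/n$ and the drift of $A$ is at most $2Y/n$. By (F1), for $t\le t^*$,
$$A_t\le CY_t+Cn^{0.6}\qquad\text{and}\qquad\sum_{t<t^*}Y_t/n\le Cn .$$
At most $A_t/K$ timers have value at least $K$. So the drifts of the number of meetings before $t^*$ sum to at most $\sum_{t<t^*}2A_t/(Kn)\le Cn/K$.

Between $t^*$ and $\tau_j$, part (a) bounds the number of relevant timers by $Cn/(K(j+1)-\bar v)^2$. Since $\bar v$ spends at most $Cn$ steps in each unit interval, the drifts sum to at most $Cn\sum_{x\ge K/2}x^{-2}\le Cn/K$. Now apply (F1). ∎

Let $M^+$ and $M^-$ be the sums of $2^{-\text{level}}$ over the positive and the negative tokens. Define also
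$$\Phi_j=\sum_{\text{tokens of level }i<j}4^{\,j-i}.$$
Splits and cancellations never increase $M^+$, $M^-$ or $\Phi_j$, and they preserve $M^+-M^-=D$.

Let $j^*$ be the largest $j\le m$ with $2^jD\le\delta n$. The epoch is *critical* if $j^*<m$.

**Lemma 7.** *W.h.p., for every $0\le j\le j^*$, at step $\tau_j$ we have*
$$2^jM^-\le3\beta n\qquad\text{and}\qquad\Phi_j\le\beta n .$$
*At every step of the epoch up to $\tau_j$, there are at most $7\beta n$ negative tokens and at most $2^jD+7\beta n$ positive tokens.*

*Proof.* The case $j=0$ follows from regularity and Lemma 6(c). Let $j\ge1$ and assume the claims for $j-1$.

After $\tau_{j-1}$ we have $2^jM^-\le6\beta n$. Until $\tau_j$, the number of tokens of sign $\pm$ is at most $2^jM^\pm+\beta n$, by Lemma 6(c). This proves the bounds on the numbers of tokens. In particular there are at most $2\delta n$ tokens, and hence at least $c_0n-4\delta n=c_0n/2$ free workers.

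Consider the three consecutive intervals in which $\bar v/K$ moves from $j+\frac18$ to $j+\frac28$, then to $j+\frac38$, and then to $j+\frac48$. Each has at least $Kn/24$ steps. Throughout them, at least half of the timers have value at least $Kj$, by Lemma 6(a).

*First interval.* Let $F$ count the free workers of hour at least $j$. Its drift is at least $c_0^2/2-3F/n$. By (F1), $F$ reaches $c_0^2n/12$ in this interval and afterwards stays above $c_1n$, where $c_1=c_0^2/20$.

*Second interval.* A split of a token of level below $j$ removes at least half of its contribution to $\Phi_j$. So $\Phi_j$ has drift at most $-c_1\Phi_j/n$. At $\tau_{j-1}$ we had $\Phi_j\le4(\beta n+2\delta n)\le2n$. If $\Phi_j$ stayed above $\beta n$ throughout the interval, it would fall by at least $c_1\beta Kn/24-n^{0.6}>2n$. Hence $\Phi_j\le\beta n$ from the end of this interval on.

*Third interval.* Suppose that both signs have more than $\beta n$ tokens of level $j$ throughout the interval. Then at least $\beta^2Kn/12-n^{0.6}>6\beta n$ cancellations occur at that level. Each lowers $2^jM^-$ by 1, which is impossible.

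So at some step one sign has at most $\beta n$ tokens of level $j$. For that sign, the levels below $j$, equal to $j$ and above $j$ each contribute at most $\beta n$ to $2^jM^\pm$. Since $M^-<M^+$, we get $2^jM^-\le3\beta n$ in either case. ∎

**Lemma 8.** *If the epoch is not critical, then w.h.p. the bounds of Lemma 7 for $j=m$ hold from $\tau_m$ until $t_{3e+5}$, and all tokens have level $m$ at $t_{3e+3}$. If also $2^mD\ge\theta n/2$, then no negative token remains at $t_{3e+3}$.*

*Proof.* The bounds persist because $M^\pm$ and $\Phi_m$ do not increase and no token passes level $m$. Consequently the estimate $F\ge c_1n$ for $j=m$ persists until $t_{3e+3}$. By (F2), $\Phi_m=0$ one period after $\tau_m$. From then on, every negative token can cancel with at least $2^mD$ partners. If $2^mD\ge\theta n/2$, then (F2) removes all negative tokens within $C/\theta$ periods, which fit in the round by the choice of $B$. ∎

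### 3.3 The Critical Epoch

In a critical epoch the free workers may run out, and the tokens are no longer kept near a common level. The negative tokens nevertheless remain few, because the positive tokens compete with them for a bounded supply of workers.

**Lemma 9.** *Suppose that the epoch is critical, and let $j=j^*$. W.h.p., from $\tau_j$ until $t_{3e+5}$, there are at least $\delta n/4$ positive tokens of level below $j+k$ and at most $C\beta n$ negative tokens.*

*Proof.* We have $2^jM^+\ge2^jD>\delta n/2$. Tokens of level below $j$ contribute at most $\Phi_j\le\beta n$ to $2^jM^+$. Tokens of level at least $j+k$ contribute at most $2^{-k}n\le\delta n/8$. Every other token contributes at most 1. This proves the first claim.

Regard a split as destroying one token and creating two. For each $i$, at most $2^iM^-(\tau_j)$ negative tokens of level $i$ ever exist from $\tau_j$ on, since they account for disjoint parts of $M^-(\tau_j)$. Summing over $i\le j+k$ gives at most $6\cdot2^k\beta n$ tokens. At $\tau_j$, at most $\beta n$ tokens have a higher level.

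Let $X$ count the splits after $\tau_j$ of negative tokens of level at least $j+k$. The number of negative tokens that have existed since $\tau_j$ is then at most
$$Z=(6\cdot2^k+1)\beta n+2X .$$

Let $H_t$ count the free workers of hour above $j+k$, and put $h_t=2H_t/(n(n-1))$. The drift of $Z$ is at most $2h_tZ_t$. Each of these workers can also split the positive tokens of the first claim, so the total number of splits has drift at least $h_t\delta n/4$.

While $Z\le n/2$, there have been at most $n/2$ cancellations since $\tau_j$. A split adds one to the number of tokens and a cancellation subtracts two, so there have been at most $2n$ splits. By (F1),
$$\sum_t h_t\le 9/\delta\qquad\text{and}\qquad Z_t\le Z_{\tau_j}+n^{0.6}+\sum_{\tau_j\le t'<t}2h_{t'}Z_{t'} .$$
The discrete Grönwall inequality gives $Z_t\le(Z_{\tau_j}+n^{0.6})\exp(18/\delta)\le C\beta n$. Since $\beta$ is small, $Z$ never reaches $n/2$. ∎

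**Lemma 10.** *Suppose that the epoch is critical, and that at $t_{3e+5}$ all clocks have verdict $(e,+1)$ and all timer values and worker hours are 0. Then w.h.p. no token or con remains at $t_{3e+7}$.*

*Proof.* No timer value is increased again, so no token splits. By (F2), every token is cancelled or converted before $t_{3e+6}$. Until then there are no spares.

Put $\ell=\min(j^*+k,m)$, and call a pro *strong* if its level is at most $\ell$. A positive token or pro disappears only together with a negative token or con. By Lemma 9, at least $\delta n/4-C\beta n$ strong pros exist at $t_{3e+6}$.

Give a con of level $i$ and counter $x$ the potential
$$\psi=\begin{cases}4^{\ell-i}\left(1-\dfrac{x}{2Q}\right)&\text{if }i<\ell,\\[2mm] 1+\dfrac xQ&\text{if }i\ge\ell,\end{cases}$$
and let $\Psi$ be the sum over all cons. Every con has $\psi\ge1$. At $t_{3e+6}$, Lemmas 7 and 9 give $\Psi\le4^k(\beta n+C\beta n)\le C\beta n$.

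Suppose that there are $pn$ spares and at least $\delta n/8$ strong pros.

- If $i<\ell$, meeting a spare lowers the potential by $4^{\ell-i}/(2Q)\ge\psi/(2Q)$. This includes the meeting that creates two cons.
- If $i\ge\ell$, meeting a spare raises the potential by at most $1/Q$, while meeting a strong pro removes the con. Its contribution to the drift is at most $\frac{2\psi}{n-1}\left(\frac1Q-\frac\delta8\right)\le-\frac{2\psi}{Q(n-1)}$.

So $\Psi$ has drift at most $-p\Psi/(Q(n-1))$. The number of spares that have become cons has drift at most $2p\Psi/(n-1)$. By (F1), this number never exceeds $2Q\,\Psi(t_{3e+6})+Cn^{0.6}\le C\beta n$.

It follows that at most $C\beta n$ pros retire before $t_{3e+7}$, so at least $\delta n/8$ strong pros remain. Two periods after $t_{3e+6}$ every timer has become a spare, and from then on $p\ge c_0/2$. By (F2), $\Psi=0$ after one more period. ∎

### 3.4 Complexity

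**Theorem 11.** *For every fixed $\varepsilon>0$ and all sufficiently large $n$, there is a deterministic, symmetric, leaderless majority protocol with at most $(2+\varepsilon)\log_2n$ states that is correct on all sizes. On $n$ nodes it reaches a stable and dominant configuration in $O(\log n)$ parallel time, with probability $1-O(n^{-2})$ and in expectation.*

*Proof.* There are $2(Em+1)\le2\log n+2m+2$ token states. The other states number at most $C(Km+R_1+E^2R_2+r)$. The choices of $\eta_1,\eta_2,\eta_3$ make the total at most $(2+\varepsilon)\log n$. Correctness is Lemma 2. By Lemma 1, it remains to bound the time to reach a final configuration. The statements below hold w.h.p.

*Large gap.* Suppose that $d>\delta n$. By (F2), the negative stores vanish within one period, and all nodes output $+1$ after another. This happens before $t_1$, so the configuration lies in $U_{+1}$.

*Rounds 0 and 1.* Now suppose that $d\le\delta n$. While more than $3\beta n$ negative stores remain, the number of emptied pairs has drift at least $18\beta^2$. So at $t_1$ there are at most $3\beta n$ negative stores and at most $2\delta n$ nonempty stores. At least $c_0n/2$ workers are then free throughout round 1. By (F2), every unspent store is emptied or spent in that round. Hence epoch 0 is regular. So far there have been at most $3\beta n$ negative and $d+3\beta n$ positive tokens.

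*A regular epoch $e$.* By Lemmas 7–9, the number of negative tokens stays below $\theta n$. By Lemma 5(a), the only possible verdict is $(e,+1)$. During round $3e+3$, two uses of (F2) show that all timers are reset and that all worker hours then become 0. A verdict can be issued only until the last clock leaves that round, so by (F3) it reaches all clocks before $t_{3e+5}$. There are three cases.

1. The epoch is not critical and no verdict is issued. Then $2^{(e+1)m}d\le\delta n$, so $e+1<E$. By Lemma 8, epoch $e+1$ is regular.
2. The epoch is not critical and a verdict is issued. The number of positive tokens has never exceeded $2^mD+7\beta n$, so Lemma 5(a) gives $2^mD\ge\theta n/2$. By Lemma 8, no negative token remains, and round $3e+5$ turns all tokens into pros.
3. The epoch is critical. By Lemmas 9 and 5(b), some scout is alarmed within a period of $t_{3e+3}$, and by (F2) it meets a clock during that round. So a verdict is issued, and Lemma 10 applies.

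Case 2 or 3 occurs for some $e<E$. Then no token, con or unspent store remains at $t_{3e+7}$, and no rule that causes a failure has applied. Two periods later, the audits have brought the configuration into $W_{e,+1}$. The number of rounds is constant, so this takes $O(n\log n)$ steps by Lemma 4.

*Expectation.* A pass takes $O(n^2\log n)$ steps in expectation. By Lemma 2, the expected remaining parallel time from any reachable configuration is $O(n\log^2n)$. The exceptional event has probability $O(n^{-2})$, so it adds $o(1)$ to the expectation. ∎

## 4 Barrier for Using Fewer States

Fix a protocol, symmetric or not, that has $s$ states and is correct on all sizes. Run it on $n$ nodes with gap $d\in\{1,2\}$. Let $x_t(A)$ be the number of nodes whose state is in $A\subseteq S$ after $t$ steps.

### 4.1 Weights

The first lemma shows that the protocol must nearly conserve some sum. Combining copies of an execution is an idea of [2]. Using them as a buffer to realize a solution of a linear system is familiar from continuous Petri nets [14].

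**Lemma 12.** *Fix an execution that ends in a stable and dominant configuration $y$. There are weights $w:S\to\mathbb R$ such that:*

*(W1) the total weight of the nodes always lies in $[-2,2]$, and the absolute values of its changes sum to at most 2;*

*(W2) the mean $\mu_t$ of $|w|$ over the nodes is at least $1/3$ at the start and at most $2/n$ at the end.*

*Proof.* By correctness, $y$ has output $+1$. Let $e_+$ and $e_-$ be the unit vectors of the input states. For each transition $\rho$ used in the execution, let $\zeta_\rho\in\mathbb Z^S$ be the change it makes to a configuration. We claim that the system
$$a e_++a' e_-+\sum_\rho k_\rho\zeta_\rho=z,\qquad a'-a=1,$$
has no nonnegative solution with $z$ supported on the states of $y$.

Otherwise it has a rational solution, and scaling gives integers that satisfy the first equation with $a'>a$. Let $\Lambda=2\sum_\rho k_\rho$. For every state that occurs in the execution, take $\Lambda$ copies of the input and run the execution in each copy until that state appears. The union of all these copies is a *buffer* with at least $\Lambda$ nodes in each such state.

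Add a group of $a$ positive and $a'$ negative input nodes. The buffer is large enough to apply every $\rho$ exactly $k_\rho$ times, in any order. The net effect is to replace the group by $z$ and to restore the buffer. Repeat this with enough groups to make the total gap negative, and then finish the execution in every copy. The result contains only states of $y$. By correctness on all sizes, it can reach a stable configuration with output $-1$. This contradicts dominance and proves the claim.

By Farkas' lemma, there is a vector $w$ with $w\cdot e_+\le1$, $w\cdot e_-\le-1$, $w\cdot\zeta_\rho\le0$ for all $\rho$, and $w\ge0$ on the states of $y$. So the total weight starts at most at $d\le2$, never increases, and ends as a sum of nonnegative terms. This gives (W1) and the second half of (W2). The first half holds because at least $n/3$ nodes start with weight at most $-1$. ∎

Properties (W1) and (W2) also hold for $-w$. The weights depend on the execution, so we need probability bounds that do not refer to them. Property (P1) below is the absence of bottleneck transitions used in [10, 12].

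**Lemma 13.** *Let $s\le2\log n$ and $T\le\log^2n$. With probability $1-o(1)$, the first $Tn$ steps satisfy:*

*(P1) whenever nodes in states $p$ and $q$ interact, $x_t(p)x_t(q)\ge\sqrt n$;*

*(P2) for all $A,A'\subseteq S$ and every interval $I$, the number of steps in $I$ with one node in $A$ and the other in $A'$ is at most*
$$\frac4{n^2}\sum_{t\in I}x_t(A)x_t(A')+\log^2n .$$

*Proof.* A step violates (P1) with probability at most $s^2\sqrt n/(n(n-1))$, and a union bound applies.

For (P2), step $t$ is counted with conditional probability $p_t\le2x_t(A)x_t(A')/(n(n-1))$. If $N$ is the number of counted steps, then $\exp(N-1.8\sum_tp_t)$ is a supermartingale. So the bound fails with probability at most $\exp(-\log^2n)$. There are at most $4^s(Tn)^2=n^{O(1)}$ choices of $A$, $A'$ and $I$. ∎

### 4.2 The Cost of a Missing Scale

Let $s\le2\log n$ and $1\le T\le\log^2n$. Fix an execution of at most $Tn$ steps that satisfies (P1) and (P2), and weights that satisfy (W1) and (W2). Fix a constant $\gamma\in(0,1/2)$ and put $\lambda=2/(1-2\gamma)$.

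A *scale* is a number $V=\lambda^{-i}$, with $i$ an integer, in the range $[n^{\gamma-1},1/12]$. It is *vacant* if no state has weight in $(V/\lambda,V]$. For a given scale $V$, call a node *heavy* if its weight exceeds $V$, and let $N_t$ count the heavy nodes. Let $t_V$ be the last time at which $\mu_t\ge4V$. By (W2), this time exists and precedes the end of the execution.

We first show that the positive weight cannot stay concentrated on a few nodes.

**Lemma 14.** *For every scale $V$, there is a time $t>t_V$ with $N_t\ge n/(25T)$.*

*Proof.* Let $G=\sum_u\max(w(u)-V,0)$, where $u$ ranges over the nodes. By (W1), the positive weights sum to at least $n\mu_t/2-1$. So at time $t_V$,
$$G\ge n\mu_{t_V}/2-1-nV\ge n\mu_{t_V}/4-1 .$$
At the end, $G\le2$.

Consider a step between nodes of weights $\alpha\ge\alpha'$ that changes the total weight by $\Delta$. Afterwards, these nodes contribute at least $\max(\alpha+\alpha'-|\Delta|-2V,0)$ to $G$. Hence $G$ can fall only if $\alpha>V$, and then it falls by at most
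$$V+\min(|\alpha|,|\alpha'|)+|\Delta| .$$
By (P1), one of the two states is held by at least $n^{1/4}$ nodes, so the minimum is at most $n^{3/4}\mu_t$. Since $nV\ge n^\gamma$, it follows that $G\ge0.9nV$ at time $t_V+1$.

From then on $\mu_t<4V$. Apart from the terms $|\Delta|$, which sum to at most 2, a step between a heavy node and a node in state $q$ lowers $G$ by at most
$$c_q=V+\min(|w(q)|,4Vn^{3/4}).$$
We have $\sum_qc_q\,x_t(q)\le5Vn$. Applying (P2) to the heavy states and each single state $q$ gives
$$0.9nV-4\le\frac{20V}{n}\sum_{t>t_V}N_t+5sVn^{3/4}\log^2n\le20VT\max_{t>t_V}N_t+o(nV).$$
The lemma follows. ∎

At a vacant scale, heavy nodes can disappear only with the help of other nodes of large absolute weight. This forces $\mu_t$ to stay comparable to $V$ for a long time.

**Lemma 15.** *If $V$ is vacant, then $\sum_{t>t_V}\mu_t/V\ge\gamma^2n\log n/75$.*

*Proof.* Consider a step that lowers $N_t$. Either both nodes are heavy, or exactly one is heavy before the step and neither is heavy afterwards. In the second case, vacancy implies that the new weights sum to at most $2V/\lambda=(1-2\gamma)V$. Then the other node had weight at most $-\gamma V$, or the total weight changes by at least $\gamma V$.

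By (W1), the last possibility occurs at most $2/(\gamma V)=O(n^{1-\gamma})$ times. Every other step that lowers $N_t$ is between a heavy node and a node with $|w|\ge\gamma V$. There are at most $n\mu_t/(\gamma V)$ nodes of the latter kind.

Consider the numbers $\nu=2^in^{1-\gamma/2}$ with $i\ge1$ and $\nu\le n/(25T)$. There are at least $(\gamma/3)\log n$ of them. By Lemma 14, $N_t\ge\nu$ at some time after $t_V$. At the end, $N_t\le2/V<\nu/2$.

Let $I_\nu$ consist of the times after the last one with $N_t\ge\nu$, up to and including the last one with $N_t\ge\nu/2$. These intervals are disjoint and lie after $t_V$. Throughout $I_\nu$ we have $N_t<\nu$, and the steps taken at these times bring $N_t$ from at least $\nu-2$ to below $\nu/2$. A step lowers $N_t$ by at most 2. So at least $\nu/4-O(n^{1-\gamma})\ge\nu/5$ of these steps are between a heavy node and a node with $|w|\ge\gamma V$. By (P2),
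$$\frac\nu5\le\frac{4\nu}{\gamma n}\sum_{t\in I_\nu}\frac{\mu_t}V+\log^2n .$$
Thus $\sum_{t\in I_\nu}\mu_t/V\ge\gamma n/25$. Summing over $\nu$ proves the lemma. ∎

**Theorem 16.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that the following holds for all sufficiently large $n$. Let a majority protocol with $s$ states be correct on all sizes. Suppose that on $n$ nodes with gap 1 or 2, it reaches a stable and dominant configuration within parallel time $T$ with probability at least $1/2$. Then*
$$s\ge(2-\varepsilon)\log_2n-C_\varepsilon\,\frac{T}{\log_2 n}.$$

*Proof.* We may assume $s\le2\log n$ and $1\le T\le\log^2n$. By Lemma 13, some execution reaches a stable and dominant configuration within $Tn$ steps and satisfies (P1) and (P2). Take its weights from Lemma 12.

Fix a time $t$. Every scale with $t>t_V$ satisfies $\mu_t/V<4$, and consecutive scales differ by a factor $\lambda>2$. Hence the sum of $\mu_t/V$ over these scales is at most 8. Summing over $t$ and using Lemma 15, we find that at most $600T/(\gamma^2\log n)$ scales are vacant.

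There are at least $(1-\gamma)\log n/\log\lambda-5$ scales, and those that are not vacant give distinct states of positive weight. The same argument for $-w$ gives the same bound on the number of states of negative weight. Therefore
$$s\ge\frac{2(1-\gamma)}{\log\lambda}\log n-10-\frac{1200\,T}{\gamma^2\log n}.$$
The coefficient of $\log n$ tends to 2 as $\gamma\to0$. ∎

Applying Theorem 16 with $\varepsilon/2$, together with Markov's inequality, gives the following.

**Corollary 17.** *For fixed $\varepsilon>0$, an output-dominant majority protocol that is correct on all sizes and has at most $(2-\varepsilon)\log_2n$ states needs $\Omega(\log^2n)$ expected parallel stabilization time on some input with $n$ nodes.*
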